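# Common Noise by Random Measures: A Direct Construction of the Mean-Field Equilibrium by Replication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Becherer and Hesse on mean-field games of competitive investment and hedging with exponential utility and with common noise from integer-valued random measures. Although the market is incomplete, the mean field generated by any admissible strategy can be replicated by trading. Best responses are therefore translates of one single-agent optimizer, and the equilibrium condition is a linear equation. The game is solved without an auxiliary game and without a McKean–Vlasov equation. The assertions of the theorem about backward SDEs with jumps, including the McKean–Vlasov one, follow from one bound for linear equations and one Picard iteration. Hypotheses and uniqueness classes are those of the original theorem.

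## 1 Introduction

We revisit the mean-field game (MFG) of Becherer and Hesse [BH26]. Agents with exponential utility trade in a common incomplete market, carry liabilities exposed to common and idiosyncratic jump risk, and measure their result against the population average. The main theorem [BH26, Thm. 3.8] states that there is exactly one mean-field equilibrium (MFE), namely
$$\widetilde\theta=\theta^B+\frac{\rho}{1-\mathbb E[\rho]}\,\Pi\theta^B .$$
Here $\theta^B$ solves a single-agent problem, $\rho$ is the competition weight, and $\Pi$ is the projection onto the common information. The theorem also describes the first summand by a backward SDE with jumps (JBSDE), and the second by the unique solution of a McKean–Vlasov JBSDE.

This paper proves the whole theorem by three observations.

(i) If the population uses $\theta$, then the strategy $\rho\,\Pi\theta$ replicates the agent's benchmark. The best response is thus $\theta^B+\rho\,\Pi\theta$, and the equilibria are the solutions of $\theta=\theta^B+\rho\,\Pi\theta$.

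(ii) Optimality and uniqueness of that response, and of $\theta^B$ itself, come from a single use of $e^{-x}\ge1-x$.

(iii) One linear estimate (Lemma 4.1) gives boundedness, the BMO property and uniqueness for the single-agent JBSDE, as well as uniqueness for the McKean–Vlasov JBSDE.

As to method, the proof in [BH26] passes from the game to an auxiliary game (Lemma 4.1 and Proposition 4.2 there), then to the McKean–Vlasov JBSDE (Proposition 5.1), and then to an auxiliary JBSDE (Lemma 5.2). That route needs a verification theorem for unbounded liabilities under two measures (Proposition 3.11, Remark 3.12) and a further family of JBSDEs (Lemma 5.3). It imports well-posedness of non-Lipschitz JBSDEs from [BBK19] and Kazamaki's results on BMO martingales with jumps. The recent Brownian counterpart by Becherer, Hesse and Tangpi [BHT26] likewise reaches the equilibrium through a McKean–Vlasov BSDE. Our proof needs neither this chain of correspondences nor the imported results. It takes for granted only basic stochastic calculus, Girsanov's theorem and Banach's fixed point theorem.

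Portfolio games with relative performance concerns are studied in [ET15, FdR11, LZ19, FZ23], among others. The idea behind (i), to hedge the competitors' wealth and then solve a linear system, is due to Bäuerle and Göll [BG23], who treat $n$-agent and mean-field games in semimartingale markets. Their agents have no liabilities, unique solvability of the single-agent problem is a hypothesis there, and no JBSDE is involved. The replication identity (5.2) and the solution of the linear equation also occur in [BH26], inside the proof of Lemma 5.2, where they transform one JBSDE into another; compare the inverse shifting lemma of [BHT26]. Observation (ii) is the usual duality argument for exponential utility (cf. [DGR+02]), applied to a density formula from [Bec06, BH26]. For (iii) we use the linearization of Royer [Roy06], truncation as in [Bec06, BBK19], and the standard contraction argument of [TL94, EPQ97]. Our contribution is to show that these elementary devices suffice for the full theorem.

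Section 2 fixes the setting, and Section 3 states the game and the theorem. Section 4 solves the single-agent JBSDE, and Section 5 proves the theorem. Two standard lemmas, on changes of measure and on $\Pi$, are proved in the Appendix, which does not depend on Sections 4 and 5.

## 2 Preliminaries

All assumptions in this section and the next are those of [BH26].

### 2.1 Stochastic basis and random measures

Let $T<\infty$ and let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$, with $\mathbb F=(\mathcal F_t)_{t\le T}$, satisfy the usual conditions. The $\sigma$-field $\mathcal F_0$ need not be trivial. The basis carries a $d$-dimensional Brownian motion $W$ and an integer-valued random measure $\mu$ on $[0,T]\times E$, where $E=\mathbb R^\ell\setminus\{0\}$. We write $\nu$ for the compensator of $\mu$ and set $\tilde\mu=\mu-\nu$. Integral processes are denoted by $z\cdot W$ and $u*\mu$, as in [JS03].

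**Assumption 2.1.** We have $\nu(dt,de)=\zeta_t(e)\lambda(de)dt$ for a finite measure $\lambda$ and a bounded predictable function $\zeta\ge0$.

In particular $\nu([0,T]\times E)$ is bounded, and $\mu$ has a.s. finitely many atoms.

Let $\mathcal L^2_T$ be the space of predictable $\mathbb R^d$-valued $z$ with $\mathbb E\int_0^T|z_t|^2dt<\infty$. Let $\mathcal L^2_\nu=\mathcal L^2_\nu(\mathbb P)$ be the space of predictable functions $u$ with $\mathbb E[u^2*\nu_T]<\infty$. Relations between such integrands, and hence uniqueness statements, are meant $\mathbb P\otimes dt$-a.e. and $\mathbb P\otimes\nu$-a.e., respectively.

For $\mathbb Q\sim\mathbb P$, the space $\mathbb S^p(\mathbb Q)$ consists of the càdlàg semimartingales $Y$ with $\sup_t|Y_t|\in L^p(\mathbb Q)$. The space $\mathbb H^2_{\rm BMO}(\mathbb Q)$ consists of the predictable $z$ with
$$\|z\|_{\mathbb Q}^2:=\sup_{t\le T}\Big\|\mathbb E^{\mathbb Q}\Big[\int_t^T|z_s|^2ds\,\Big|\,\mathcal F_t\Big]\Big\|_{L^\infty}<\infty .$$
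We abbreviate $\mathbb H:=\mathbb H^2_{\rm BMO}(\mathbb P)\subseteq\mathcal L^2_T$.

### 2.2 Filtration and common noise

**Assumption 2.2.** Each square-integrable $\mathbb F$-martingale $M$ is of the form $M_0+z\cdot W+u*\tilde\mu$ with $(z,u)\in\mathcal L^2_T\times\mathcal L^2_\nu$.

**Assumption 2.3.** The common noise filtration $\mathbb F^0$ satisfies $\mathbb F^W\subseteq\mathbb F^0\subseteq\mathbb F$. Given $\mathcal F^0_t$, the $\sigma$-fields $\mathcal F_t$ and $\mathcal F^0_T$ are independent, for every $t$.

We use the conditional independence in its two equivalent forms
$$\mathbb E[H|\mathcal F^0_T]=\mathbb E[H|\mathcal F^0_t]\quad\text{for }H\in L^1(\mathcal F_t),\qquad \mathbb E[G|\mathcal F_t]=\mathbb E[G|\mathcal F^0_t]\quad\text{for }G\in L^1(\mathcal F^0_T).\tag{2.1}$$

### 2.3 The market and its martingale measures

The market price of risk $\varphi$ is bounded, $\mathbb R^d$-valued and $\mathbb F^0$-predictable. Put $\widehat W=W+\int_0^\cdot\varphi_tdt$. Prices follow $dS=\operatorname{diag}(S)\sigma\,d\widehat W$ with an invertible $\mathbb F^0$-predictable volatility $\sigma$. Strategies can therefore be parametrized by their integrands against $\widehat W$. The admissible ones are the $\theta\in\mathbb H$, with wealth
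$$X^\theta=x_0+\theta\cdot\widehat W .$$
Two strategies agree a.e. exactly when their wealth processes are indistinguishable.

Let $\mathcal K$ be the set of predictable functions $k>0$ on $\Omega\times[0,T]\times E$ with $\log k$ bounded. For $k\in\mathcal K$ define
$$\begin{aligned}D(k)&:=\mathscr E\big(-\varphi\cdot W+(k-1)*\tilde\mu\big)\\&\phantom{:}=\exp\Big(-\varphi\cdot\widehat W+\tfrac12\int_0^\cdot|\varphi_t|^2dt+(\log k)*\mu-(k-1)*\nu\Big)\end{aligned}\tag{2.2}$$
and $d\mathbb Q^k:=D(k)_T\,d\mathbb P$. By Lemma A.1, $\mathbb Q^k$ is an equivalent probability measure with square-integrable density. Under it $\widehat W$ is a Brownian motion and $\mu$ has compensator $k\nu$, and $\mathbb H^2_{\rm BMO}(\mathbb Q^k)=\mathbb H$.

## 3 The mean-field game and the main theorem

**Assumption 3.1.** The initial capital $x_0$, the risk aversion $\alpha$ and the competition weight $\rho$ are measurable for a $\sigma$-field $\mathcal A\subseteq\mathcal F_0$ that is independent of $\mathcal F_T^0$. We have $x_0\in L^2$, $\alpha>0$, $\mathbb E[\rho]\ne1$, and $\alpha,1/\alpha,\rho\in L^\infty$. The liability $B$ belongs to $L^\infty(\mathcal F_T)$.

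Set $\xi:=B-\rho\,\mathbb E[B|\mathcal F^0_T]$. For $\theta\in\mathbb H$ and a real random variable $F$, let
$$J(\theta;F):=\mathbb E\big[-\exp\big(-\alpha(X^\theta_T-\xi-\rho F)\big)\,\big|\,\mathcal F_0\big],$$
where the value $-\infty$ is allowed. A strategy $\theta^*\in\mathbb H$ *maximizes* $J(\cdot\,;F)$ if $J(\theta;F)\le J(\theta^*;F)$ a.s. for each $\theta\in\mathbb H$. The *single-agent problem* is to maximize $J(\cdot\,;0)$.

**Definition 3.2.** A strategy $\widetilde\theta\in\mathbb H$ is a *mean-field equilibrium* if it maximizes $J(\cdot\,;F)$ for $F=\mathbb E[X_T^{\widetilde\theta}|\mathcal F^0_T]$.

With $h(u):=(e^{\alpha u}-1)/\alpha$, the single-agent JBSDE is
$$\begin{aligned}dY^B_t&=\Big(Z^B_t\varphi_t+\frac{|\varphi_t|^2}{2\alpha}\Big)dt-\int_E\big(h(U^B_t)-U^B_t\big)\,\nu(dt,de)+Z^B_tdW_t+\int_EU^B_t\,\tilde\mu(dt,de),\\ Y^B_T&=\xi.\end{aligned}\tag{3.1}$$
Given its solution with $U^B$ bounded, put $\hat k:=e^{\alpha U^B}\in\mathcal K$, $\widehat{\mathbb P}:=\mathbb Q^{\hat k}$ and $\widehat\nu:=\hat k\nu$. The McKean–Vlasov JBSDE is
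$$\begin{aligned}dY_t&=-\int_E\big(h(U_t)-U_t\big)\,\widehat\nu(dt,de)+Z_t\,d\widehat W_t+\int_EU_t\,(\mu-\widehat\nu)(dt,de),\\ Y_T&=\rho\,\mathbb E\big[x_0+(Z+\theta^B)\cdot\widehat W_T\,\big|\,\mathcal F^0_T\big],\end{aligned}\tag{3.2}$$
where $\theta^B:=\varphi/\alpha+Z^B$. The conditional expectation in (3.2) is taken under $\mathbb P$.

**Notation 3.3.** For $z\in\mathcal L^2_T$, we write $\Pi z$ for the conditional expectation of $z$ under $\mathbb P\otimes dt$ given the $\mathbb F^0$-predictable $\sigma$-field. Thus $\Pi$ is the orthogonal projection of $\mathcal L^2_T$ onto its $\mathbb F^0$-predictable elements.

**Theorem 3.4** (Becherer and Hesse [BH26, Thm. 3.8]). *Let Assumptions 2.1–2.3 and 3.1 hold.*

*(a) The JBSDE (3.1) has exactly one solution $(Y^B,Z^B,U^B)\in\mathbb S^\infty(\mathbb P)\times\mathbb H\times\mathcal L^2_\nu$ with $U^B$ bounded. The strategy $\theta^B$ is the only optimizer of the single-agent problem.*

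*(b) The game has exactly one mean-field equilibrium, namely*
$$\widetilde\theta=\theta^B+\frac{\rho}{1-\mathbb E[\rho]}\,\Pi\theta^B.\tag{3.3}$$

*(c) The JBSDE (3.2) has exactly one solution $(Y,Z,U)\in\mathbb S^2(\widehat{\mathbb P})\times\mathbb H^2_{\rm BMO}(\widehat{\mathbb P})\times\mathcal L^2_{\widehat\nu}(\widehat{\mathbb P})$ with $U$ bounded, namely*
$$Z=\frac{\rho}{1-\mathbb E[\rho]}\,\Pi\theta^B,\qquad Y=\rho\,\mathbb E[x_0]+Z\cdot\widehat W,\qquad U=0.\tag{3.4}$$
*Consequently $\widetilde\theta=\theta^B+Z=\varphi/\alpha+Z^B+Z$.*

## 4 A linear estimate and the single-agent JBSDE

This section solves (3.1). The result is known [Bec06, BBK19], and we prove it so that no JBSDE theory has to be assumed. All bounds come from the following lemma, which will also give uniqueness for (3.2).

**Lemma 4.1.** *Let $k\in\mathcal K$ and $(z,u)\in\mathcal L^2_T\times\mathcal L^2_\nu$, and let $V$ be an adapted process with*
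$$V=V_0+z\cdot\widehat W+u*\mu-(ku)*\nu.\tag{4.1}$$
*If $|V_T|\le K$ for a constant $K$, then $|V|\le K$, $|u|\le2K$ and $\|z\|_{\mathbb Q^k}\le K$. In particular $z\in\mathbb H$, and $V_T=0$ implies $(V,z,u)=0$.*

*Proof.* Let $\mathbb Q=\mathbb Q^k$. By Lemma A.1, $V-V_0$ is a local $\mathbb Q$-martingale. Since $\varphi$, $k$ and $\nu([0,T]\times E)$ are bounded, Doob's inequality gives $\sup_t|V_t-V_0|\in L^2(\mathbb P)\subseteq L^1(\mathbb Q)$. Hence $V_t=\mathbb E^{\mathbb Q}[V_T|\mathcal F_t]$, and $|V|\le K$.

At each atom $(t,e)$ of $\mu$ we have $u_t(e)=\Delta V_t$. Therefore $\mathbb E[\mathbf 1_{\{|u|>2K\}}*\nu_T]=\mathbb E[\mathbf 1_{\{|u|>2K\}}*\mu_T]=0$. Finally,
$$\mathbb E^{\mathbb Q}\Big[\int_t^T|z_s|^2ds\,\Big|\,\mathcal F_t\Big]\le\mathbb E^{\mathbb Q}\big[[V]_T-[V]_t\,\big|\,\mathcal F_t\big]=\mathbb E^{\mathbb Q}[V_T^2-V_t^2\,|\,\mathcal F_t]\le K^2.\qquad\square$$

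To bring an equation into the form (4.1) we use difference quotients. For a $C^1$ function $g$ put $g[a,b]:=\int_0^1g'(b+r(a-b))\,dr$, so that $g(a)-g(b)=g[a,b]\,(a-b)$. As $h'(u)=e^{\alpha u}$, we have $h[U,U']\in\mathcal K$ for all bounded predictable $U,U'$.

**Proposition 4.2.** *The JBSDE (3.1) has exactly one solution in $\mathbb S^\infty(\mathbb P)\times\mathbb H\times\mathcal L^2_\nu$ with $U^B$ bounded.*

*Proof.* In terms of $V:=Y^B-\int_0^\cdot|\varphi_t|^2/(2\alpha)\,dt$, equation (3.1) reads
$$V=V_0+Z^B\cdot\widehat W+U^B*\mu-h(U^B)*\nu,\qquad V_T=\chi:=\xi-\int_0^T\frac{|\varphi_t|^2}{2\alpha}dt.\tag{4.2}$$
The difference of two solutions with bounded jump integrands $U,U'$ satisfies (4.1) with $k=h[U,U']$ and vanishes at $T$. Lemma 4.1 gives uniqueness.

For existence let $K:=\|\chi\|_{L^\infty}$. Let $g$ equal $h$ on $[-2K,2K]$, continued along the tangents at the two endpoints. Then $g(0)=0$, and $g'$ lies between two positive constants. It suffices to solve (4.2) with $g$ in place of $h$ and with $(Z^B,U^B)\in\mathcal L^2_T\times\mathcal L^2_\nu$. Indeed, Lemma 4.1 with $k=g[U^B,0]$ then shows that $V$ is bounded, $Z^B\in\mathbb H$ and $|U^B|\le2K$, so that $g(U^B)=h(U^B)$.

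The equation with $g$ is Lipschitz, and the usual Picard iteration solves it. For $v=(z,u)\in\mathcal L^2_T\times\mathcal L^2_\nu$ set
$$|v|_t^2:=|z_t|^2+\int_Eu_t^2\,\zeta_t\,d\lambda,\qquad f_t(v):=-z_t\varphi_t+\int_E\big(g(u_t)-u_t\big)\zeta_t\,d\lambda .$$
Then $f(0)=0$. By Assumption 2.1 and the Cauchy–Schwarz inequality, $|f_t(v)-f_t(v')|\le L|v-v'|_t$ for a constant $L$. Define
$$V^v_t:=\mathbb E\Big[\chi+\int_0^Tf_s(v)ds\,\Big|\,\mathcal F_t\Big]-\int_0^tf_s(v)ds,$$
and let $\Phi(v)$ be the pair of integrands that represents the martingale on the right (Assumption 2.2). The process $y:=V^v-V^{v'}$ is in $\mathbb S^2(\mathbb P)$, and $y_T=0$. For $\beta>L^2$, Itô's formula for $e^{\beta t}y_t^2$ yields
$$\begin{aligned}\mathbb E\int_0^Te^{\beta t}|\Phi(v)-\Phi(v')|_t^2\,dt&\le\mathbb E\int_0^Te^{\beta t}\Big(2y_t\big(f_t(v)-f_t(v')\big)-\beta y_t^2\Big)dt\\&\le\frac{L^2}{\beta}\,\mathbb E\int_0^Te^{\beta t}|v-v'|_t^2\,dt .\end{aligned}$$
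So $\Phi$ is a contraction for an equivalent norm on $\mathcal L^2_T\times\mathcal L^2_\nu$. Its fixed point $v=(Z^B,U^B)$, together with $V=V^v$, solves (4.2) with $g$ in place of $h$. $\square$

## 5 Best responses and proof of the main theorem

We first show that a replicable benchmark only shifts the optimal strategy. The theorem then follows because every mean field is replicable.

**Proposition 5.1.** *Suppose $\rho F=c+\eta\cdot\widehat W_T$ with $c$ real-valued and $\mathcal F_0$-measurable, and with $\eta\in\mathbb H$. Then $\theta^B+\eta$ maximizes $J(\cdot\,;F)$, and no other strategy does.*

*Proof.* Take $k=\hat k$ in (2.2). Since $\log\hat k=\alpha U^B$ and $\hat k-1=\alpha h(U^B)$, equation (4.2) gives
$$\frac{d\widehat{\mathbb P}}{d\mathbb P}=\exp\big(\alpha(\xi-Y^B_0-\theta^B\cdot\widehat W_T)\big).$$
For $\theta\in\mathbb H$ put $\delta:=\alpha(\theta-\theta^B-\eta)$ and $N:=\delta\cdot\widehat W_T$. Because $D(\hat k)_0=1$, Bayes' formula gives
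$$J(\theta;F)=-e^{-\alpha(x_0-c-Y_0^B)}\;\mathbb E^{\widehat{\mathbb P}}\big[e^{-N}\,\big|\,\mathcal F_0\big].\tag{5.1}$$
As $\delta\in\mathbb H=\mathbb H^2_{\rm BMO}(\widehat{\mathbb P})$, we have $N\in L^2(\widehat{\mathbb P})$ and $\mathbb E^{\widehat{\mathbb P}}[N|\mathcal F_0]=0$. Now $e^{-N}\ge1-N$, strictly where $N\ne0$. So the conditional expectation in (5.1) is at least $1$, and it equals $1$ a.s. if and only if $N=0$ a.s. By the Itô isometry under $\widehat{\mathbb P}$, this means $\theta=\theta^B+\eta$. $\square$

*Proof of Theorem 3.4.* (a) Combine Proposition 4.2 with Proposition 5.1 for $F=0$.

(b) Let $\theta\in\mathbb H$. By Lemma A.2, $\rho\,\Pi\theta\in\mathbb H$ and
$$\rho\,\mathbb E[X_T^\theta|\mathcal F^0_T]=\rho\,\mathbb E[x_0]+(\rho\,\Pi\theta)\cdot\widehat W_T.\tag{5.2}$$
By Proposition 5.1, $\theta$ is therefore an MFE if and only if
$$\theta=\theta^B+\rho\,\Pi\theta.\tag{5.3}$$
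Applying $\Pi$ to (5.3) and using Lemma A.2(b) gives $(1-\mathbb E[\rho])\,\Pi\theta=\Pi\theta^B$. Hence any solution of (5.3) equals the strategy $\widetilde\theta$ in (3.3). Conversely, $\widetilde\theta$ is in $\mathbb H$ and has $\Pi\widetilde\theta=\Pi\theta^B/(1-\mathbb E[\rho])$, so it solves (5.3).

(c) The triple (3.4) lies in the stated spaces, by Lemma A.1 and Doob's inequality, and it has the dynamics in (3.2). It meets the terminal condition by (5.2), since $\theta^B+Z=\widetilde\theta$ and $Z=\rho\,\Pi\widetilde\theta$.

Now let $(Y,Z,U)$ be any solution in the stated class, and put $\theta:=\theta^B+Z\in\mathbb H$. By (5.2), the process
$$V:=Y-\rho\,\mathbb E[x_0]-(\rho\,\Pi\theta)\cdot\widehat W$$
vanishes at $T$. It satisfies (4.1) with $z=Z-\rho\,\Pi\theta$, $u=U$ and $k=\hat k\,h[U,0]$. Lemma 4.1 gives $V=0$, $U=0$ and $Z=\rho\,\Pi\theta$. The last identity is (5.3). Thus $\theta=\widetilde\theta$, and $(Y,Z,U)$ is the triple (3.4). $\square$

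**Remark 5.2.** The characterization (5.3) does not use $\mathbb E[\rho]\neq1$, so it also settles the excluded case. If $\mathbb E[\rho]=1$, applying $\Pi$ to (5.3) shows that there is no MFE unless $\Pi\theta^B=0$. If $\Pi\theta^B=0$, the equilibria are exactly the strategies $\theta^B+\rho\gamma$ with $\mathbb F^0$-predictable $\gamma\in\mathbb H$, because $\Pi(\theta^B+\rho\gamma)=\gamma$. That well-posedness fails for $\rho=1$ is noted in [BH26, BHT26].

## A Appendix

The first lemma is an elementary case of the invariance of BMO under changes of measure (cf. [Kaz94]). Since $\varphi$ and $\log k$ are bounded, the Cauchy–Schwarz inequality is enough.

**Lemma A.1.** *For $k\in\mathcal K$, the process $D=D(k)$ is a positive square-integrable martingale. Under $\mathbb Q=\mathbb Q^k$, the process $\widehat W$ is a Brownian motion and $\mu$ has compensator $k\nu$. Moreover $\mathbb H^2_{\rm BMO}(\mathbb Q)=\mathbb H$.*

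*Proof.* For $p\in\mathbb R$, formula (2.2) gives
$$D^p=\mathscr E\big(-p\varphi\cdot W+(k^p-1)*\tilde\mu\big)\,\exp\Big(\tfrac{p^2-p}2\int_0^\cdot|\varphi_t|^2dt+\big(k^p-1-p(k-1)\big)*\nu\Big).$$
The first factor is a positive local martingale, hence a supermartingale. The exponent in the second factor is bounded. So there are constants $C_p$ with $\mathbb E[(D_T/D_t)^p|\mathcal F_t]\le C_p$ for all $t$, and $\mathbb E[D_\tau^2]\le C_2$ for all stopping times $\tau\le T$. The latter bound makes the local martingale $D$ a square-integrable martingale. The claims on $\widehat W$ and $k\nu$ are then Girsanov's theorem [JS03, Thms. III.3.11 and III.3.17].

Let $\mathbb M\in\{\mathbb P,\mathbb Q\}$, $z\in\mathbb H^2_{\rm BMO}(\mathbb M)$ and $A_t:=\int_t^T|z_s|^2ds$. In the identity $A_t^2=2\int_t^T|z_s|^2A_s\,ds$, condition $A_s$ on $\mathcal F_s$ to obtain $\mathbb E^{\mathbb M}[A_t^2|\mathcal F_t]\le2\|z\|_{\mathbb M}^4$. Bayes' formula and the Cauchy–Schwarz inequality now give, for $\mathbb M=\mathbb P$ and $\mathbb M=\mathbb Q$ respectively,
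$$\begin{aligned}\mathbb E^{\mathbb Q}[A_t|\mathcal F_t]^2&\le\mathbb E[(D_T/D_t)^2|\mathcal F_t]\;\mathbb E[A_t^2|\mathcal F_t]\le2C_2\|z\|^4_{\mathbb P},\\ \mathbb E[A_t|\mathcal F_t]^2&\le\mathbb E[D_t/D_T|\mathcal F_t]\;\mathbb E^{\mathbb Q}[A_t^2|\mathcal F_t]\le2C_{-1}\|z\|^4_{\mathbb Q}.\qquad\square\end{aligned}$$

The second lemma is the only place where Assumption 2.3 and the independence of $\mathcal A$ enter. Parts (a) and (c) correspond to [BH26, Lemmas A.3 and A.2], and identities like (c) go back to [BY78].

**Lemma A.2.** *For every $\theta\in\mathbb H$:*

*(a) $\Pi\theta\in\mathbb H$;*

*(b) $\Pi(\rho\,\Pi\theta)=\mathbb E[\rho]\,\Pi\theta$;*

*(c) $\mathbb E[X_T^\theta|\mathcal F^0_T]=\mathbb E[x_0]+(\Pi\theta)\cdot\widehat W_T$.*

*Proof.* (a) Let $G:=\int_t^T|(\Pi\theta)_s|^2ds$ and $\Gamma\in\mathcal F^0_t$. The set $\Gamma\times(t,T]$ is $\mathbb F^0$-predictable, so Jensen's inequality gives
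$$\mathbb E[\mathbf 1_\Gamma G]\le\mathbb E\Big[\mathbf 1_\Gamma\int_t^T|\theta_s|^2ds\Big]\le\mathbb P(\Gamma)\,\|\theta\|^2_{\mathbb P}.$$
Since $G$ is $\mathcal F^0_T$-measurable, (2.1) yields $\mathbb E[G|\mathcal F_t]=\mathbb E[G|\mathcal F^0_t]\le\|\theta\|_{\mathbb P}^2$.

(b) For bounded $\mathbb F^0$-predictable $\gamma$, the variable $I:=\int_0^T\gamma_s(\Pi\theta)_s\,ds$ is $\mathcal F^0_T$-measurable and hence independent of $\rho$. Thus $\mathbb E[\rho I]=\mathbb E[\rho]\,\mathbb E[I]$ for all such $\gamma$, which is the claim.

(c) By independence, $\mathbb E[x_0|\mathcal F^0_T]=\mathbb E[x_0]$. The linear maps $\theta\mapsto\mathbb E[\theta\cdot\widehat W_T|\mathcal F^0_T]$ and $\theta\mapsto(\Pi\theta)\cdot\widehat W_T$ are continuous from $\mathcal L^2_T$ to $L^2(\mathbb P)$, because $\varphi$ is bounded. It therefore suffices to compare them on $\theta=H\mathbf 1_{(s,t]}$ with $H$ bounded and $\mathcal F_s$-measurable.

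Let $H^0:=\mathbb E[H|\mathcal F^0_s]$, which equals $\mathbb E[H|\mathcal F^0_T]$ by (2.1). The process $H^0\mathbf 1_{(s,t]}$ is $\mathbb F^0$-predictable, and $\mathbb E[(H-H^0)\int_s^t\gamma_r\,dr]=0$ for every $\gamma$ as in (b). Hence $\Pi\theta=H^0\mathbf 1_{(s,t]}$. Since $\widehat W_t-\widehat W_s$ is $\mathcal F^0_T$-measurable, both maps send $\theta$ to $H^0(\widehat W_t-\widehat W_s)$. $\square$
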